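\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[margin=1.1in]{geometry}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\one}{\mathbf 1}
\newcommand{\PN}{\mathbb P_N}
\newcommand{\W}{\mathcal W}
\newcommand{\sT}{\mathsf T}
\newcommand{\sr}{\mathsf r}
\newcommand{\scc}{\mathsf c}
\newcommand{\sz}{\mathsf z}
\newcommand{\bb}{\mathbf b}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Structural Nested Mean Models\\ Under Fixed Effects and Outcome Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we identify the effects of dynamic treatment regimes in short panels when treatment depends both on an unobserved fixed effect and on past outcomes, so that sequential exchangeability and parallel trends both fail. \citet{shahn} identified Structural Nested Mean Models (SNMMs) under parallel trends, but had to exclude outcome levels as confounders, as effect modifiers, and as inputs to treatment rules. We remove all three exclusions. In the additive structural model that motivates their assumption, we let every treatment depend in an unknown way on the fixed effect and on the entire history since baseline. We require one earlier outcome measurement that treatment decisions do not use, and outcomes with a regular lower boundary. We prove that there always exist weights on the outcome level that balance the pre-baseline trend, and that any such weights recover the joint distribution of the counterfactual trajectory. No Markov, stationarity, rank or completeness assumption is made. This identifies SNMMs given the full outcome history, and optimal regimes that respond to the outcome itself. With discrete or smooth data, a closed form nonparametric estimator attains the root-$N$ rate, uniformly over smooth regimes. We show that identification fails without either of our two requirements. Finally, we give a placebo test, available at every treatment time, whose null hypothesis implies parallel trends in our model when shocks are bounded.
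\end{abstract}

\section{Introduction}

In this paper, we handle jointly two kinds of confounding that g-methods and Difference in Differences (DiD) handle separately. G-methods \citep{robins86,robins94,robins04} let treatment respond to past outcomes but exclude unobserved confounders. DiD admits an unobserved additive fixed effect, but outside special cases parallel trends fails once treatment also responds to past outcomes \citep{ghanem22,renson25}. Analysts are therefore asked to choose \citep{imai}. Yet a physician reacts both to today's blood pressure and to unrecorded knowledge of the patient.

\citet{shahn} connected the two literatures by identifying Structural Nested Mean Models (SNMMs) under parallel trends conditional on time-varying covariates. The past outcome, which is the leading example of a time-varying confounder, remained outside their theory. In the graph that justifies their assumption, the baseline outcome may not cause treatment, and conditioning on any outcome level opens a collider path (their Remark 5 and Section 8.2). One thus cannot adjust for outcome levels, ask whether effects are larger in units that were doing badly, or evaluate a rule such as `treat when the outcome falls below a threshold'. The same restriction appears in the most recent development of the theory \citep{dukes}.

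We show that a single additional outcome measurement, taken before baseline, makes all three possible. At each time, we reweight the units that remain on a treatment path, using their outcome \emph{levels}, until their pre-baseline \emph{trend} is distributed as it was before the others left the path. Our main theorem says that this can always be done, and that doing so removes all confounding.

The result rests on two observations. Write the baseline outcome as $Y_0=U+V$, a fixed effect plus a transitory shock, and let $D=Y_0-Y_{-1}$ be the pre-baseline trend. First, however many treatments there are, and however the shocks are serially dependent, the only unobserved confounder of trends is the scalar $V$. The fixed effect merely adds noise to $Y_0$, and $Y_0$ and $D$ become a pair of proxies for $V$ in the sense of \citet{miao}. Second, when outcomes are bounded below, these proxies lie on opposite sides of the confounder. After a shift of origin,
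\begin{equation}\label{sandwich}
D\le V\le Y_0 .
\end{equation}
The integral equations that determine the weights are then triangular. Proximal methods assume that such equations have solutions and that a completeness condition holds. Here both can be proved.

Existing nonparametric methods that allow both fixed effects and feedback use a growing number of pre-treatment periods \citep{zhang}, or restrict serial dependence and assume completeness \citep{hushum,deaner,ishimaru}. We need two pre-treatment outcomes. The treatment may switch on and off, have lasting effects, and affect time-varying confounders.

Section \ref{sec:setup} gives notation and assumptions. Section \ref{sec:id} contains the identification theorem and a root-$N$ estimator. Section \ref{sec:opt} treats general and optimal regimes. Section \ref{sec:sharp} shows which assumptions cannot be dropped. Section \ref{sec:other} discusses earlier work and placebo tests, and Section \ref{sec:conc} concludes.

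\section{Notation, SNMMs, and Assumptions}\label{sec:setup}

\subsection{Notation}
We observe $N$ independent and identically distributed units. For each we record, in temporal order,
\[
Y_{-1},\ Y_0,\ A_0,\ (Z_1,Y_1),\ A_1,\ \ldots,\ A_{K-1},\ (Z_K,Y_K).
\]
Here $Y_m$ is a real outcome, $Z_m$ is a vector of covariates, and the treatment $A_m$ takes finitely many values. The number $K$ is fixed. The assumptions and identification results may all be read conditionally on baseline covariates, which we suppress. Overbars denote histories. Let
\[
\Delta_m=Y_m-Y_{m-1},\quad D=\Delta_0,\quad L_m=(Z_m,\Delta_m),\quad \bar L_m=(L_1,\ldots,L_m),\quad \bar X_m=(Y_0,D,\bar L_m),
\]
with $\bar L_0$ empty. Thus $\bar L_m$ is the adjustment set of \citet{shahn}, while $\bar X_m$ is equivalent to the \emph{full} history of covariates and outcome levels.

For a treatment path $\bar a=(a_0,\ldots,a_{K-1})$, the counterfactuals $Y_m(\bar a)$, $\bar L_m(\bar a)$ and $\bar X_m(\bar a)$ depend on $\bar a$ only through $\bar a_{m-1}$. All outcomes are integrable. A regime $g$ assigns $a_m$ with probability $g_m(a_m|\bar x_m,\bar a_{m-1})$, using external randomization if it is not deterministic. We call a function \emph{locally bounded} if it is bounded on bounded sets.

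\subsection{SNMMs}
SNMMs are models for the blip functions of \citet{robins94,robins04},
\begin{equation}\label{blip}
\gamma^g_{mk}(\bar x_m,\bar a_m)=E[Y_k(\bar a_m,\underline g_{m+1})-Y_k(\bar a_{m-1},\underline g_m)\mid \bar X_m=\bar x_m,\bar A_m=\bar a_m],\qquad k>m,
\end{equation}
where $\underline g_m$ means that $g$ is followed from time $m$ on. Both the conditioning event and the regime may involve outcome levels. We place no model on (\ref{blip}).

\subsection{Assumptions}
We state the assumptions for one path $\bar a$. The first is standard:
\begin{equation}\label{cons}
\textbf{Consistency: }\ \bar X_m=\bar X_m(\bar a)\ \text{ whenever }\bar A_{m-1}=\bar a_{m-1}.
\end{equation}
The second is the structural model behind DiD:
\begin{equation}\label{add}
\begin{split}
&\textbf{Additive Fixed Effect: }\ Y_m(\bar a)=U+W_m(\bar a)\ \text{ for }m=-1,\ldots,K,\\
&\qquad U\ind \W(\bar a)\equiv\big(W_{-1},W_0,W_1(\bar a),Z_1(\bar a),\ldots,W_K(\bar a),Z_K(\bar a)\big).
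\end{split}
\end{equation}
The shocks $W_m$ absorb time effects. They may be nonstationary and may depend on each other and on the covariates. Write $S=W_{-1}$ and $V=W_0$, so that $D=V-S$. Then $\W(\bar a)$ carries the same information as $(V,D,\bar L_K(\bar a))$.

In place of parallel trends we assume, for unknown functions $\pi_m$ and all $m$ and $a$,
\begin{equation}\label{sel}
\begin{split}
&\textbf{Selection on the Fixed Effect and the History Since Baseline:}\\
&\qquad P(A_m=a\mid U,\W(\bar a),\bar A_{m-1}=\bar a_{m-1})=\pi_m(a|U,Y_0,\bar L_m).
\end{split}
\end{equation}
Treatment may depend on $U$, on all of $Y_0,\ldots,Y_m$, on the covariates, and on past treatments. Of the observed past, only $Y_{-1}$ is excluded.

Finally, we suppose that $U$, $S$ and $V$ are bounded below. Shifting the outcomes by constants, we take $U,S,V\ge0$, which gives (\ref{sandwich}). Our identifying formula does not involve these constants. We ask that the distributions of $U$ and $S$ begin with either an atom or a power law.

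\medskip\noindent\textbf{Regular Floors:}
\begin{itemize}
\item[(F1)] Either (a) $P(U=0)>0$, or (b) $U$ has density $u^{\alpha-1}\kappa(u)$, where $\alpha>0$, $\kappa\in C^\infty[0,\infty)$ and $\kappa(0)>0$, and each $\pi_m$ is $C^\infty$ in $u$ with locally bounded derivatives.
\item[(F2)] For each $m<K$, $\bar l_m$ and $v_0>0$, there is an $\epsilon>0$ such that the following holds on the set $0\le s\le\epsilon$, $|v-v_0|<\epsilon$. The law of $S$ given $(V,\bar L_m(\bar a))=(v,\bar l_m)$ is $r_m(s,v,\bar l_m)\nu(ds)$, where $r_m$ is bounded and $r_m(0,v,\bar l_m)$ is bounded away from zero. Either (a) $\nu$ is a finite measure with an atom at $0$, or (b) $\nu(ds)=s^{\beta-1}ds$ with $\beta>0$, and $r_m$ is $C^\infty$ in $s$ with bounded derivatives.
\end{itemize}
Overlap is needed only at the floor of $U$:
\begin{equation}\label{pos}
\textbf{Positivity: }\ 1/\pi_m(a_m|0,y,\bar l_m)\ \text{ is locally bounded in }(y,\bar l_m).
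\end{equation}
We refer to (\ref{cons})--(\ref{pos}), (F1) and (F2) together as \emph{the assumptions for $\bar a$}.

\begin{remark}\textbf{Relation to parallel trends}
The graph of \citet{shahn} makes the unobserved cause of treatment independent of the counterfactual increments and covariates. Assumption (\ref{add}) is that independence, with the cause entering outcomes additively. It is stronger than a restriction on means. If no $\pi_m$ depends on $y$, then their parallel trends assumption holds along $\bar a$:
\begin{equation}\label{pt}
E[\Delta_k(\bar a)\mid\bar L_m,\bar A_{m-1}=\bar a_{m-1},A_m]\ \text{ does not depend on }A_m,\qquad k>m.
\end{equation}
If no $\pi_m$ depends on $u$, then sequential exchangeability holds given $\bar X_m$. In general neither holds.
\end{remark}

\begin{remark}\textbf{Interpreting the floors}
If $U$ and the shocks are integer valued, (F1) is automatic, and (F2) holds as soon as $P(S=0|V,\bar L_m(\bar a))>0$. That is, later events must not rule out the lowest value of the pre-baseline shock. Condition (F2) is our only restriction on serial dependence. Case (b) covers gamma and truncated normal distributions, for example. By a change of sign, ceilings serve as well as floors.
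\end{remark}

\begin{remark}\textbf{Timing of the excluded outcome}
Time $-1$ may lie long before baseline, and baseline may precede the first opportunity for treatment. Both choices make (\ref{sel}) more credible. We do not need $S$ to be correlated with later shocks, because $D=V-S$ contains $V$ by construction.
\end{remark}

\section{Identification and Estimation Under Outcome Feedback}\label{sec:id}

\subsection{Nonparametric Identification}
Fix $\bar a$, a time $j<K$ and a set $C$ of treatment values. Let
\[
R_m=\one\{\bar A_m=\bar a_m\},\qquad R_{-1}=1,\qquad I=R_{j-1}\one\{A_j\in C\}.
\]
The group $I=1$ is the target population. It is everyone if $j=0$ and $C$ contains all values. It is the cohort first treated at time $j$ if $\bar a=\bar0$ and $C=\{1\}$.

A \emph{weight} is a locally bounded measurable function $h(y,\bar l_m)$ that vanishes for all $y$ above some constant. Given a weight $\phi(y)$ and weights $h_j,\ldots,h_{K-1}$, put
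\[
G_{j-1}=I\phi(Y_0),\qquad G_m=R_mh_m(Y_0,\bar L_m)\quad(m\ge j).
\]
We say that the weights \emph{balance the pre-baseline trend} if
\begin{equation}\label{bal}
E[G_m-G_{m-1}\mid D,\bar L_m,\bar A_{m-1}=\bar a_{m-1}]=0,\qquad m=j,\ldots,K-1.
\end{equation}
These equations involve only observed variables. Note that the weights must balance $D$ but may not depend on it.

\begin{theorem}\label{thm:id}
Under the assumptions for $\bar a$, the following hold for every $j$, $C$ and $\phi$.\\
(i) There exist weights $h_j,\ldots,h_{K-1}$ satisfying (\ref{bal}).\\
(ii) For any weights satisfying (\ref{bal}), and any bounded $b$ with bounded support,
\begin{equation}\label{formula}
E[I\,\phi(Y_0)\,b(D,\bar L_K(\bar a))]=E[G_{K-1}\,b(D,\bar L_K)].
\end{equation}
Hence the joint distribution of the counterfactual trajectory $\bar X_K(\bar a)$ in the group $I=1$ is identified.
\end{theorem}

The proof is in Appendix \ref{app:id}. To see the idea, take one treatment and integer outcomes. The average weight of units with $V=v$ is
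\[
\sum_{u\ge0}P(U=u)\,\pi_0(a_0|u,v+u)\,h_0(v+u).
\]
This involves only $h_0(v),h_0(v+1),\ldots$, and the first coefficient is positive. So $V$ can be balanced by back substitution, which balances $D$ too. Conversely, units with $D=d$ have $V\ge d$. If $v$ were the largest unbalanced value of $V$, nothing could offset its contribution at $D=v$. So balancing $D$ forces $V$ to be balanced.

\begin{remark}\textbf{An example}\label{ex}
Let $U,S,V,W_1$ be independent Bernoulli$(1/2)$. Let $P(A_0=1|U,Y_0)=(1+U+Y_0)/5$, and suppose treatment has no effect. For the effect in the treated, DiD gives $-1/5$ and adjustment for $(Y_{-1},Y_0)$ gives $1/20$. With $a_0=0$, $I=1$ and $\phi=1$ on $\{0,1,2\}$, the weights $(h_0(0),h_0(1),h_0(2))=(1,3,1)$ solve (\ref{bal}). They give $E[\Delta_1(0)]=0=E[\Delta_1]$, and hence the correct effect $0$.
\end{remark}

\begin{remark}\textbf{Effects of initiation}
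Suppose the assumptions hold for $\bar a=\bar0$ only. Theorem \ref{thm:id} with $C=\{a\}$ identifies
\[
E[Y_k-Y_k(\bar0)\mid \bar X_j,\bar A_j=(\bar0_{j-1},a)]
\]
for all $k>j$, along with the corresponding quantile effects. Nothing is then assumed about treated outcomes. Effects may vary arbitrarily with $U$, and units may select on them.
\end{remark}

\subsection{Estimation}\label{sec:est}
Identification arguments that use a boundary often lead to slow rates. This one does not. We estimate
\[
\psi(\Phi)=E[I\,\Phi(Y_0,D,\bar L_K(\bar a))]
\]
for functions $\Phi$ supported in a cube with sides $(-M,M)$, where $M\ge1$. We work without baseline covariates, or within a stratum of discrete ones.

Let $\mathcal H_m$ be a Sobolev space on the cube $[-M,M]^{1+\dim\bar L_m}$, of integer order greater than half the dimension. Its elements are set to zero off the cube. It is a Hilbert space with a bounded reproducing kernel. Given $\phi$, choose $\hat h_m\in\mathcal H_m$ to minimize
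\begin{equation}\label{obj}
\sum_{m=j}^{K-1}\ \sup_{\|b_m\|_{\mathcal H_m}\le1}\Big(\PN\big[(G_m-G_{m-1})\,b_m(D,\bar L_m)\big]\Big)^2+\varepsilon_N\sum_{m=j}^{K-1}\|h_m\|^2_{\mathcal H_m},
\end{equation}
where $\PN$ is the sample average. This is a kernel ridge regression, whose solution is linear in $\phi$. The sample version of (\ref{formula}) therefore has the form $\sum_{i,i'}\omega_{ii'}\phi(Y_{0i'})b(D_i,\bar L_{Ki})$, with a matrix $\omega$ that does not depend on $\phi$ or $b$. For general $\Phi$, define
\begin{equation}\label{est}
\hat\psi(\Phi)=\sum_{i,i'}\omega_{ii'}\,\Phi(Y_{0i'},D_i,\bar L_{Ki}).
\end{equation}
Like DiD, this estimator attaches the trend of one unit to the level of another.

We consider two settings.
\begin{itemize}
\item \emph{Finite case.} $U$ and $\W(\bar a)$ take finitely many values, $\bar X_K(\bar a)$ lies inside the cube, and $P(S=0|V,\bar L_m(\bar a))>0$ for $m<K$.
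\item \emph{Smooth case.} (F1b) holds, and $S$ has conditional density $s^{\beta-1}r_m(s,v,\bar l_m)$ on all of $(0,\infty)$. The functions $\pi_m$ and $r_m$ are jointly $C^\infty$ for $u,s\ge0$ and all real values of their other arguments, with $r_m(0,\cdot,\cdot)>0$. Given $(V,\bar L_m(\bar a))=(v,\bar l_m)$, the vector comprising $S$ and the shocks and covariates after time $m$ has a density with respect to a fixed locally finite measure. This density is $C^\infty$ in $(v,\bar l_m)$, and it and its derivatives are locally bounded.
\end{itemize}
The smooth case includes a gamma fixed effect with logistic treatment probabilities and dependent shocks, whose joint density is a product of gamma densities times any smooth factor that is bounded, bounded away from zero, and has bounded derivatives.

Let $\mathcal S_q$ be the set of $C^\infty$ functions supported in the open cube whose derivatives of orders $0,\ldots,q$ are bounded by one.

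\begin{theorem}\label{thm:est}
Suppose the assumptions for $\bar a$ hold, in the finite or the smooth case.\\
(i) With $\varepsilon_N=1/N$, there is an integer $q$ such that
\[
E\sup_{\Phi\in\mathcal S_q}|\hat\psi(\Phi)-\psi(\Phi)|=O(N^{-1/2}).
\]
(ii) Let $\Phi=\phi(y)b(d,\bar l_K)$ be smooth and supported in the open cube. In the finite case take $\varepsilon_N=N^{-3/4}$. In the smooth case take $\varepsilon_N=1/N$, and suppose that the support of $V$ given $\bar L_m(\bar a)$ is a half-line for each $m<K$. Then there are bounded functions $h_m^*$ and $b_m^*$, with $b_K^*=b$, such that
\[
\Lambda=I\phi(Y_0)b^*_j(D,\bar L_j)+\sum_{m=j}^{K-1}R_mh^*_m(Y_0,\bar L_m)\{b^*_{m+1}(D,\bar L_{m+1})-b^*_m(D,\bar L_m)\}
\]
has mean $\psi(\Phi)$, and $\hat\psi(\Phi)=\PN\Lambda+o_P(N^{-1/2})$. In particular, $\hat\psi(\Phi)$ is asymptotically normal.
\end{theorem}

The proof is in Appendix \ref{app:est}. No nuisance convergence rates are assumed, and the estimator does not use the exponents $\alpha$ and $\beta$.

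\section{General and Optimal Regime SNMMs}\label{sec:opt}

Now suppose the assumptions hold for every path. Let $\tau(\bar x_K,\bar a)$ be a utility with $\tau(\bar X_K(\bar a),\bar a)$ integrable. It need not be linear in the outcomes; it could be the time spent below a threshold. By the definition of a regime, the expected utility under $g$ is
\begin{equation}\label{value}
\mathcal V(g)=\sum_{\bar a}E[\Phi_{g,\bar a}(\bar X_K(\bar a))],\qquad
\Phi_{g,\bar a}(\bar x_K)=\tau(\bar x_K,\bar a)\prod_{m=0}^{K-1}g_m(a_m|\bar x_m,\bar a_{m-1}).
\end{equation}
Let $\hat{\mathcal V}(g)$ estimate each term by (\ref{est}), with $I=1$ and $\varepsilon_N=1/N$.

\begin{corollary}\label{cor}
Suppose the assumptions hold for every $\bar a$.\\
(i) For every regime $g$, the value $\mathcal V(g)$ and the blip functions (\ref{blip}) are identified. So is a regime that is optimal among all regimes based on the full history $(\bar X_m,\bar A_{m-1})$.\\
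(ii) Suppose also that every path falls in the finite or the smooth case. Let $\mathcal G$ be a class of regimes for which all $\Phi_{g,\bar a}$ lie in a fixed multiple of $\mathcal S_q$. If $\hat g$ maximizes $\hat{\mathcal V}$ over $\mathcal G$ to within $N^{-1/2}$, then
\[
\sup_{g\in\mathcal G}\mathcal V(g)-E[\mathcal V(\hat g)]=O(N^{-1/2}).
\]
\end{corollary}

\begin{proof}
(i) Theorem \ref{thm:id} identifies each term of (\ref{value}). On the event $\bar A_m=\bar a_m$, each of the two counterfactuals in (\ref{blip}) has an expansion like (\ref{value}) over paths that begin with $\bar a_{m-1}$. Theorem \ref{thm:id} with $j=m$ and $C=\{a_m\}$ identifies each of its terms jointly with $\bar X_m$. Finally, (\ref{value}) is the value of $g$ in a decision process whose transition laws, those of $\bar X_{m+1}(\bar a)$ given $\bar X_m(\bar a)$, are identified. Backward induction in this process gives an optimal regime.

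(ii) The regret is at most $2\sup_{\mathcal G}|\hat{\mathcal V}-\mathcal V|+N^{-1/2}$. Apply Theorem \ref{thm:est}(i) to each of the finitely many paths.
\end{proof}

In the finite case, $\mathcal G$ can contain all regimes, since functions on a finite grid can be interpolated smoothly. With bounded continuous data and a smooth utility, it can contain all randomized regimes whose probabilities have uniformly bounded derivatives through order $q$. Sharp threshold rules for continuous outcomes are identified by (i), but we claim no rate for them.

\begin{remark}\textbf{Effect modification by unobserved confounders}
For optimal regimes, \citet{shahn} assume that no unobserved confounder modifies effects. Here $V$ is an unobserved confounder and may modify effects freely. For instance, in Remark \ref{ex} we could set $Y_1(1)-Y_1(0)=2V-1$. Units then select on their gains, and among units with $Y_{-1}=Y_0=1$ the effect is $1-2U$. What (\ref{add}) excludes, when it is assumed for all paths, is dependence of average effects on $U$ with the shocks held fixed.
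\end{remark}

\section{Necessity of the Assumptions}\label{sec:sharp}

Neither the excluded outcome nor the floors can be dropped, even with a single treatment.

\begin{theorem}\label{thm:sharp}
Let $K=1$ and $a_0=0$, with integer outcomes, no covariates, and a binary treatment whose probabilities lie in $[1/8,7/8]$. The average effect in the treated is not identified if any one of the following changes is made to the setting of Theorem \ref{thm:id}:\\
(i) treatment may also depend on $Y_{-1}$;\\
(ii) $Y_{-1}$ is not recorded;\\
(iii) (F2) is dropped;\\
(iv) $U$ may be unbounded in both directions.
\end{theorem}

The extra measurement is the price of feedback alone. Without feedback, heterogeneity by outcome level and regimes that respond to outcome levels are identified from the data that \citet{shahn} already use. Conditioning on the collider $Y_0$ makes $U$ and $V$ dependent, but weighting by $e^{-\theta Y_0}=e^{-\theta U}e^{-\theta V}$ does not. For $\theta>0$, define the tilted propensity score
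\[
p_m^\theta(C|\bar L_m)=\frac{E[e^{-\theta Y_0}\one\{A_m\in C\}\mid\bar L_m,R_{m-1}=1]}{E[e^{-\theta Y_0}\mid\bar L_m,R_{m-1}=1]}.
\]

\begin{proposition}\label{prop}
Suppose (\ref{cons})--(\ref{sel}) hold, $U,V\ge0$, no $\pi_m$ depends on $y$, and $\pi_m(a_m|\cdot)>0$. Then for every $\theta>0$ and $b\ge0$,
\[
E[I\,e^{-\theta Y_0}b(\bar L_K(\bar a))]
=E\left[\frac{R_{K-1}\,p_j^\theta(C|\bar L_j)}{\prod_{m=j}^{K-1}p^\theta_m(\{a_m\}|\bar L_m)}\,e^{-\theta Y_0}b(\bar L_K)\right].
\]
Hence the law of $(Y_0,\bar L_K(\bar a))$ given $I=1$ is identified without $Y_{-1}$, (F1) or (F2).
\end{proposition}

Both proofs are in Appendix \ref{app:sharp}.

\section{Relation to Other Work}\label{sec:other}

\subsection{Estimands}
\citet{shahn}, \citet{renson23} and \citet{dukes} identify mean effects of dynamic regimes under parallel trends. Their assumption concerns only means, but if the latest outcome enters its conditioning set it reduces, one step ahead, to no unobserved confounding. Theorem \ref{thm:id} gives joint distributions and admits outcome levels in every role. For a single treatment without feedback, \citet{bs} recovered counterfactual distributions in an additive model from ratios of characteristic functions. Proposition \ref{prop} is a sequential version of their idea.

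\subsection{Assumptions}
Fixed effects and feedback have long been combined in linear dynamic panel models, in which levels serve as instruments for differences \citep{ah,ab}. Recent work adds heterogeneous effects to such models \citep{marx,botosaru,ban}. \citet{chabe} studies when DiD that is symmetric about the treatment date removes bias from selection on transitory shocks.

A second approach learns the fixed effect from a pre-treatment period whose length grows \citep{arkh,wangxu,zhang}. A third treats outcomes from different periods as proxies for the fixed effect. \citet{hushum} and \citet{deaner} use Markov restrictions. \citet{ishimaru} takes the pre-treatment, reference and post-treatment blocks of outcomes to be independent given the latent variable. Their general nonparametric results also assume completeness. Several of these papers allow multidimensional, nonadditive heterogeneity, which we do not, so the models are not nested. We know of no earlier nonparametric result for a fixed number of periods that allows both kinds of selection without a conditional independence or stationarity restriction on the shocks.

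Our closest technical debt is to proximal causal inference \citep{miao,cui,ying}. In its terms, the $h_m$ and $b^*_m$ are treatment and outcome bridge functions, and $\Lambda$ has the doubly robust form of \citet{ying}. The usual reading of DiD takes $U$ as the confounder and $Y_0$ as a negative control outcome \citep{sofer}. We take $V$ as the confounder, $Y_0$ as a negative control \emph{exposure}, and $D$ as the negative control outcome. This choice leaves serial dependence free and yields (\ref{sandwich}).

Moving supports have been used for identification in other latent variable models by \citet{df} and \citet{hss}. The reduction of Abel equations to Volterra equations of the second kind is classical \citep{gv}. Criterion (\ref{obj}) combines sequential balancing \citep{vb} with kernel and minimax estimation of bridge functions \citep{mastouri,kallus}. In particular, the idea of bounding the error without identifying either bridge function is due to \citet{kallus}.

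\subsection{Placebo tests}
\citet{shahn} point out three limits of placebo tests: passing one does not establish parallel trends, they become vacuous when past increments are adjusted for, and they are hard to apply after treatment has begun. See also \citet{ghanem26}. Within our model, a test based on $D$ has none of these limits.

\begin{theorem}\label{thm:placebo}
Suppose (\ref{cons})--(\ref{sel}) and (F2) hold and $V$ is bounded. Then for every $m<K$,
\[
A_m\ind D\mid\bar L_m,\bar A_{m-1}=\bar a_{m-1}
\quad\Longleftrightarrow\quad
A_m\ind \W(\bar a)\mid\bar L_m,\bar A_{m-1}=\bar a_{m-1}.
\]
In particular, the observable condition on the left implies parallel trends (\ref{pt}) at time $m$, for all $k>m$.
\end{theorem}

The proof is in Appendix \ref{app:placebo}. The condition concerns the distribution of $D$ and not only its mean. When it fails, Theorem \ref{thm:id} supplies the correction.

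\section{Conclusion}\label{sec:conc}

We have shown that an analyst need not choose between an additive fixed effect and feedback from outcomes to treatments. One pre-baseline outcome identifies counterfactual trajectories, blip functions given the full history, and optimal regimes that respond to the outcome. Smooth functionals of these trajectories can be estimated at the parametric rate.

Some limits remain. As in the graph of \citet{shahn}, the fixed effect may not influence increments or time-varying covariates except through treatment. Theorem \ref{thm:id} does not cover outcomes that are unbounded in both directions, and Theorem \ref{thm:sharp} shows that they need some further assumption. The constants in Theorem \ref{thm:est} may be large when little probability lies near the floors. We have not studied efficiency or finite sample performance.

\appendix
\section*{Appendix}

In the appendices we write $\W$ for $\W(\bar a)$ and $\bar L_m$ for $\bar L_m(\bar a)$. This is harmless by (\ref{cons}), because the observed $\bar L_m$ is only ever used on the event $R_{m-1}=1$. Let $\mu$ be the law of $U$.

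\section{Proof of Theorem \ref{thm:id}}\label{app:id}

Define
\begin{align*}
\Pi_{m,C}(u,y,\bar l_m)&=\sum_{a\in C}\pi_m(a|u,y,\bar l_m)\prod_{t<m}\pi_t(a_t|u,y,\bar l_t),\\
T_{m,C}h(v,\bar l_m)&=\int h(v+u,\bar l_m)\,\Pi_{m,C}(u,v+u,\bar l_m)\,\mu(du),\qquad v\ge0.
\end{align*}
We omit $C$ when $C=\{a_m\}$. Iterating (\ref{sel}) gives $P(R_{m-1}=1,A_m\in C\mid U,\W)=\Pi_{m,C}(U,U+V,\bar L_m)$. Since $U\ind\W$, for any weight or bounded function $h$,
\begin{equation}\label{avg}
E[R_{m-1}\one\{A_m\in C\}h(Y_0,\bar L_m)\mid\W]=T_{m,C}h(V,\bar L_m).
\end{equation}
The right side depends neither on $D$ nor on $L_{m+1},\ldots,L_K$. Integrability causes no difficulty, since $h(Y_0,\bar L_m)$ is bounded once $\bar L_m$ is restricted to a bounded set.

The proof uses three lemmas. Let $e_\alpha(u)=u^{\alpha-1}/\Gamma(\alpha)$ for $u>0$, and $e_\alpha(u)=0$ otherwise. Then $e_\alpha*e_\beta=e_{\alpha+\beta}$, and for an integer $n$, convolution with $e_n$ is $n$-fold integration.

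\begin{lemma}\label{lem:abel}
Let $\alpha>0$, $n=\lfloor\alpha\rfloor+1$ and $k\in C^\infty[0,M]$. Then on $(0,M]$,
\[
u^{\alpha-1}k(u)=c\,e_\alpha(u)+(e_\alpha*\zeta)(u),
\]
where $c=\Gamma(\alpha)k(0)$, $\zeta=F^{(n)}$ and
\[
F(u)=\frac{u^{n-1}}{\Gamma(n-\alpha)}\int_0^1(1-t)^{n-\alpha-1}t^{\alpha-1}k(tu)\,dt .
\]
In particular, $\|\zeta\|_\infty\lesssim\|k\|_{C^n}$. If $k$ depends measurably or smoothly on parameters, so do $c$ and $\zeta$.
\end{lemma}

\begin{proof}
A change of variables shows that $F=e_{n-\alpha}*(u^{\alpha-1}k)$. The function $F$ is smooth. Its derivatives of order below $n-1$ vanish at $0$, and the beta integral gives $F^{(n-1)}(0)=c$. By Taylor's formula,
\[
F=ce_n+e_n*\zeta=e_{n-\alpha}*(ce_\alpha+e_\alpha*\zeta).
\]
Convolve the two expressions for $F$ with $e_\alpha$ and differentiate $n$ times.
\end{proof}

\begin{lemma}\label{lem:exist}
Assume (F1) and (\ref{pos}), and let $\phi$ be a weight vanishing for $y>M$. For each $m\ge j$ there is a weight $h_m$, vanishing for $y>M$, such that $T_mh_m=T_{j,C}\phi$ for all $v\ge0$ and all $\bar l_m$.
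\end{lemma}

\begin{proof}
Suppress $\bar l_m$, and consider bounded functions on $[0,M]$ extended by zero. Both sides of the equation vanish for $v>M$. We first show that on $[0,M]$,
\begin{equation}\label{fact}
T_{m,C}=JB_{m,C},\qquad B_{m,C}h(s)=c(s)h(s)+\int_{(0,M]}\zeta(t,s+t)h(s+t)\,\lambda(dt).
\end{equation}
Here the operator $J$ and the finite measure $\lambda$ do not depend on $(m,C)$, and $c$ and $\zeta$ are locally bounded in all arguments.

Under (F1a), take $J$ to be the identity, $c(y)=\mu\{0\}\Pi_{m,C}(0,y)$, $\zeta=\Pi_{m,C}$ and $\lambda=\mu$.

Under (F1b), apply Lemma \ref{lem:abel} to $u\mapsto\kappa(u)\Pi_{m,C}(u,y)$ with $y$ fixed. Then $c(y)=\Gamma(\alpha)\kappa(0)\Pi_{m,C}(0,y)$ and
\[
T_{m,C}h(v)=\int_v^Mh(y)\Big\{c(y)e_\alpha(y-v)+\int_0^{y-v}e_\alpha(y-t-v)\zeta(t,y)\,dt\Big\}dy.
\]
Substitute $s=y-t$ in the double integral. This gives (\ref{fact}), with $\lambda$ equal to Lebesgue measure and $Jf(v)=\int_v^Me_\alpha(s-v)f(s)\,ds$.

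Next we invert $B_m$. By (\ref{pos}), its coefficient $c$ is locally bounded away from zero. Write $B_m=c\,(\mathrm{Id}+Q)$. In the norm $\sup_se^{\theta s}|h(s)|$, the operator $Q$ has norm at most
\[
\|1/c\|_\infty\|\zeta\|_\infty\int_{(0,M]}e^{-\theta t}\lambda(dt).
\]
This is below $1/2$ for large $\theta$, uniformly over bounded sets of $\bar l_m$. Hence the series
\[
h_m=\sum_{i\ge0}(-Q)^i(c^{-1}B_{j,C}\phi)
\]
converges uniformly on bounded sets and defines a weight with $B_mh_m=B_{j,C}\phi$. Apply $J$ to both sides.
\end{proof}

\begin{lemma}\label{lem:complete}
Assume (F2). Let $f(v,\bar l_m)$ be locally bounded and vanish for $v>M$. If $E[f(V,\bar L_m)\mid D,\bar L_m]=0$, then $f(V,\bar L_m)=0$ almost surely.
\end{lemma}

\begin{proof}
For almost every $\bar l_m$, the finite signed measure $\sigma(dv)=f(v,\bar l_m)P(dv|\bar l_m)$ on $[0,M]$ satisfies
\begin{equation}\label{orth}
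\int E[b(v-S)\mid V=v,\bar l_m]\,\sigma(dv)=0\quad\text{for all bounded }b.
\end{equation}
Fix such an $\bar l_m$. Suppose $\sigma\ne0$, and let $v_0$ be the largest point of its support. Taking $b=1$ shows that $\sigma$ is not a point mass, so $v_0>0$. Take $\epsilon$ from (F2) and put $\mathcal I=(v_0-\epsilon,v_0]$. Then $|\sigma|(\mathcal I)>0$. If $b$ vanishes off $\mathcal I$, only $v\in\mathcal I$ and $S<\epsilon$ contribute to (\ref{orth}).

We claim that for all bounded $\varphi$ vanishing off $\mathcal I$,
\begin{equation}\label{second}
\int_{\mathcal I}\Big\{c(v)\varphi(v)+\int_{(0,\epsilon]}\zeta(t,v)\varphi(v-t)\,\lambda(dt)\Big\}\sigma(dv)=0,
\end{equation}
where $c$ and $\zeta$ are bounded, $\inf c>0$, and $\lambda$ is a finite measure.

Under (F2a), this is (\ref{orth}) with $b=\varphi$, $c(v)=\nu\{0\}r_m(0,v)$, $\zeta=r_m$ and $\lambda=\nu$.

Under (F2b), apply Lemma \ref{lem:abel} to $s\mapsto r_m(s,v)$. This turns (\ref{orth}) into (\ref{second}), with $\varphi=e_\beta*b$ and $\lambda$ equal to Lebesgue measure. Every smooth $\varphi$ on $(-\infty,v_0]$ that vanishes off $\mathcal I$ has this form: take $b=e_{n-\beta}*\varphi^{(n)}$ with $n=\lfloor\beta\rfloor+1$. The left side of (\ref{second}) is the integral of $\varphi$ against a finite signed measure on $\mathcal I$. That measure annihilates all these smooth functions, so it is zero. This proves the claim.

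Now take $\varphi(v)=e^{\theta v}\operatorname{sign}f(v,\bar l_m)$ on $\mathcal I$. Then (\ref{second}) gives
\[
0\ge\Big\{\inf c-\|\zeta\|_\infty\int_{(0,\epsilon]}e^{-\theta t}\lambda(dt)\Big\}\int_{\mathcal I}e^{\theta v}\,|\sigma|(dv).
\]
The right side is positive for large $\theta$, a contradiction.
\end{proof}

\noindent\emph{Part (i).} Both $G_m$ and $G_{m-1}$ vanish unless $R_{m-1}=1$. So (\ref{bal}) is equivalent to
\begin{equation}\label{bal2}
E[G_m-G_{m-1}\mid D,\bar L_m]=0,
\end{equation}
with the counterfactual $\bar L_m$. For the weights of Lemma \ref{lem:exist}, (\ref{avg}) gives $E[G_m|\W]=T_{j,C}\phi(V,\bar L_j)$ for every $m\ge j-1$. This implies (\ref{bal2}).

\medskip\noindent\emph{Part (ii).} Take any weights satisfying (\ref{bal}). By (\ref{avg}), $E[G_m-G_{m-1}|\W]=f_m(V,\bar L_m)$ for a locally bounded $f_m$ that vanishes for large $v$. By (\ref{bal2}) and Lemma \ref{lem:complete}, $f_m(V,\bar L_m)=0$ almost surely. Summing over $m$ gives
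\[
E[G_{K-1}\mid\W]=E[I\phi(Y_0)\mid\W].
\]
Multiplying by $b(D,\bar L_K)$ and taking expectations gives (\ref{formula}).

Two processes that satisfy the assumptions and have the same observed law have the same nonempty set of solutions to (\ref{bal}). They therefore agree on the left side of (\ref{formula}). Taking $\phi$ and $b$ to be indicators of bounded sets shows that they agree on the law of $\bar X_K(\bar a)$ given $I=1$.\qed

\section{Proof of Theorem \ref{thm:est}}\label{app:est}

Let $\phi$ be smooth on $[-M,M]$ and zero elsewhere. Let $b$ be smooth and supported in the cube. Put $\mathcal H=\bigoplus_{m=j}^{K-1}\mathcal H_m$ and
\[
\rho_m(v,\bar l_m)=E[b(D,\bar L_K)\mid V=v,\bar L_m=\bar l_m].
\]

\begin{lemma}\label{lem:smooth}
There are $h^*=(h^*_m)$ and $\bb^*=(b^*_m)$ in $\mathcal H$ such that, almost surely,
\begin{align}
T_mh_m^*(V,\bar L_m)&=T_{j,C}\phi(V,\bar L_j)&&\text{when $\bar L_m$ is in the cube},\label{hb}\\
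E[b_m^*(D,\bar L_m)\mid V,\bar L_m]&=\rho_m(V,\bar L_m)&&\text{when }V\le M.\label{ob}
\end{align}
Moreover, $\|h^*\|\lesssim\|\phi\|_{C^p}$ and $\|\bb^*\|\lesssim\|b\|_{C^p}$, where the integer $p$ and the constants do not depend on $\phi$ or $b$.
\end{lemma}

\begin{proof}
When $\bar L_m$ is outside the cube, both sides of (\ref{ob}) vanish. So we work on the cube.

\emph{Finite case.} Lemma \ref{lem:exist} gives $h^*_m$. For fixed $\bar l_m$, let $b_m^*(d,\bar l_m)=0$ at those values of $D$ that are outside the conditional support of $V$. Since $D\le V$, (\ref{ob}) is then a square triangular system with diagonal entries $P(S=0|v,\bar l_m)>0$. Both solutions are linear in the data and bounded by a multiple of its supremum norm. Interpolate their finitely many relevant values using fixed smooth bump functions.

\emph{Smooth case.} Consider an operator
\[
Bh(s)=c(s)h(s)+\int_s^M\zeta(y-s,y)h(y)\,dy,
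\]
where $c>0$ and $\zeta$ are smooth in all arguments, including $\bar l_m$. We claim that $B$ is an isomorphism of the Fr\'echet space of smooth functions on the closed cube. The Neumann series of Lemma \ref{lem:exist} shows that $B$ is invertible on $C[-M,M]$ for each $\bar l_m$. It depends smoothly on $\bar l_m$ in operator norm. So if $f$ is smooth, $h=B^{-1}f$ has jointly continuous derivatives of all orders in $\bar l_m$. The identity $h=(f-\int_s^M\zeta h)/c$ then supplies derivatives in $s$, one order at a time. Thus $B$ is a continuous bijection, and its inverse is continuous by the open mapping theorem. By reflection, the claim also holds when the integral runs from $-M$ to $s$.

The operators in (\ref{fact}) have this form and extend to $s\in[-M,M]$, with $c>0$ for $B_m$. Hence $h_m^*=B_m^{-1}B_{j,C}\phi$ is smooth, satisfies (\ref{hb}), and depends continuously on $\phi$.

For (\ref{ob}), differentiation under the integral shows that $b\mapsto\rho_m$ is continuous into $C^\infty$. Apply Lemma \ref{lem:abel} to $s\mapsto r_m(s,s+d)$ with $d$ fixed. For $f$ vanishing below $-M$, this gives
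\begin{align*}
\int_0^\infty f(v-s)s^{\beta-1}r_m(s,v)\,ds&=(e_\beta*B'f)(v),\\
B'f(z)&=c(z)f(z)+\int_{-M}^z\zeta(z-d,d)f(d)\,\mathrm dd,
\end{align*}
with $c$ and $\zeta$ smooth and $c(z)=\Gamma(\beta)r_m(0,z)>0$. Let $\chi(v)$ be smooth, equal to $0$ for $v\le-1/2$ and to $1$ for $v\ge0$. With $n=\lfloor\beta\rfloor+1$, set
\[
b_m^*=(B')^{-1}\{e_{n-\beta}*\partial_v^n(\chi\rho_m)\}.
\]
Then $e_\beta*B'b^*_m=\chi\rho_m$, which gives (\ref{ob}). Also $b_m^*$ is smooth and depends continuously on $b$. Finally, a continuous linear map from a space of smooth functions on a cube into $\mathcal H$ is bounded by some $C^p$ norm.
\end{proof}

\noindent\emph{Operator form.} For $h,\bb\in\mathcal H$, write $G_m(h)=R_mh_m(Y_0,\bar L_m)$ for $m\ge j$, and set $G_{j-1}(h)=0$. Define an operator $\sT$ on $\mathcal H$ and elements $\sr,\scc\in\mathcal H$ by
\begin{gather*}
\langle\sT h,\bb\rangle=\sum_{m=j}^{K-1}E[\{G_m(h)-G_{m-1}(h)\}b_m(D,\bar L_m)],\\
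\langle\sr,\bb\rangle=E[I\phi(Y_0)b_j(D,\bar L_j)],\qquad
\langle\scc,h\rangle=E[G_{K-1}(h)b(D,\bar L_K)].
\end{gather*}
Hats denote sample versions, and $\sT^\top$ is the adjoint. By (\ref{avg}) and (\ref{hb}), $\sT h^*=\sr$ and $\psi(\phi b)=\langle\scc,h^*\rangle$. With $b_K^*=b$, summation by parts and (\ref{avg}) give
\[
\langle\sT h,\bb^*\rangle-\langle\scc,h\rangle=\sum_{m=j}^{K-1}E[T_mh_m(V,\bar L_m)\,(b^*_m-b^*_{m+1})].
\]
Each term is zero. Indeed, $T_mh_m$ vanishes for $V>M$, and for $V\le M$ both $b_m^*$ and $b^*_{m+1}$ have conditional mean $\rho_m$ given $(V,\bar L_m)$, by (\ref{ob}). Thus $\sT^\top\bb^*=\scc$.

Criterion (\ref{obj}) equals $\|\hat\sT h-\hat\sr\|^2+\varepsilon_N\|h\|^2$. Hence
\[
\hat h=(\hat\sT^\top\hat\sT+\varepsilon_N)^{-1}\hat\sT^\top\hat\sr,\qquad \hat\psi(\phi b)=\langle\hat\scc,\hat h\rangle.
\]
Put $\xi=\hat\sr-\hat\sT h^*$, $\eta=\hat\scc-\hat\sT^\top\bb^*$ and $\sz=\hat\sT\hat h-\hat\sr$. Since $\hat\sT(\hat h-h^*)=\sz+\xi$,
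\begin{equation}\label{dec}
\hat\psi(\phi b)=\underbrace{\langle\hat\scc,h^*\rangle+\langle\bb^*,\xi\rangle}_{=\,\PN\Lambda}+\langle\bb^*,\sz\rangle+\langle\eta,\hat h-h^*\rangle.
\end{equation}
Since $\xi$ has mean zero, $E\Lambda=\psi(\phi b)$. Optimality of $\hat h$ gives
\begin{equation}\label{basic}
\|\sz\|^2+\varepsilon_N\|\hat h\|^2\le\|\xi\|^2+\varepsilon_N\|h^*\|^2,\qquad \hat\sT^\top\sz=-\varepsilon_N\hat h.
\end{equation}

\noindent\emph{Part (i).} Let $\delta_N$ be the sum of the Hilbert--Schmidt norms of three operators: $\hat\sT-\sT$, the map $\phi\mapsto\hat\sr-\sr$ on $\mathcal H_0$, and the map $b\mapsto\hat\scc-\scc$ on $\mathcal H_K$. Because the kernels are bounded, each is a centered average of independent operators of bounded rank and norm. So $E\delta_N^2\lesssim1/N$.

Increase $p$ so that it exceeds all the Sobolev orders. By Lemma \ref{lem:smooth},
\[
\|\xi\|\lesssim\delta_N\|\phi\|_{C^p},\qquad \|\eta\|+\|\hat\scc-\scc\|\lesssim\delta_N\|b\|_{C^p}.
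\]
By (\ref{basic}), $\|\sz\|\le\|\xi\|+N^{-1/2}\|h^*\|$ and $\|\hat h\|\le N^{1/2}\|\xi\|+\|h^*\|$. So (\ref{dec}) gives, simultaneously for all $\phi$ and $b$,
\begin{equation}\label{bil}
|\hat\psi(\phi b)-\psi(\phi b)|\lesssim(N^{-1/2}+\delta_N+N^{1/2}\delta_N^2)\,\|\phi\|_{C^p}\|b\|_{C^p}.
\end{equation}

Let $q=2p+2$ and $\Phi\in\mathcal S_q$. Expand $\Phi$ in a cosine series in $y$,
\[
\Phi=\sum_{n\ge0}\phi_n(y)\,b^{[n]}(d,\bar l_K),\qquad \phi_n(y)=\cos\{n\pi(y+M)/(2M)\}\one\{|y|\le M\}.
\]
Then $\|\phi_n\|_{C^p}\lesssim(1+n)^p$. Integrating by parts $p+2$ times gives $\|b^{[n]}\|_{C^p}\lesssim(1+n)^{-p-2}$, uniformly over $\mathcal S_q$. The series converges uniformly, so we may sum (\ref{bil}) over $n$. Taking expectations proves (i).

\medskip\noindent\emph{Part (ii).} Replace $h^*$ and $\bb^*$ by the minimum norm solutions of $\sT h=\sr$ and $\sT^\top\bb=\scc$. These lie in the closures of the ranges of $\sT^\top$ and $\sT$, respectively. The value $\langle\scc,h^*\rangle$ is unchanged, because $\scc$ is in the range of $\sT^\top$. So (\ref{dec}) and (\ref{basic}) still hold, and we must show that the last two terms of (\ref{dec}) are $o_P(N^{-1/2})$.

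For either choice of $\varepsilon_N$, (\ref{basic}) and $\delta_N=O_P(N^{-1/2})$ give
\begin{equation}\label{orders}
\hat h=O_P(1),\qquad \sz=O_P(\varepsilon_N^{1/2}),\qquad \sT^\top\sz=o_P(N^{-1/2}),\qquad \sT(\hat h-h^*)=o_P(1).
\end{equation}

In the finite case, $\sT$ has finite rank, so both ranges are closed. Then (\ref{orders}) gives $\langle\bb^*,\sz\rangle=o_P(N^{-1/2})$ and $\langle h^*,\hat h-h^*\rangle=o_P(1)$. Since $N\varepsilon_N\to\infty$, (\ref{basic}) also gives $\|\hat h\|^2\le\|h^*\|^2+o_P(1)$. Therefore $\|\hat h-h^*\|=o_P(1)$. As $\eta=O_P(N^{-1/2})$, this case is complete.

In the smooth case, $N^{1/2}\sz=O_P(1)$. Approximating $\bb^*$ by elements of the range of $\sT$ and using (\ref{orders}) gives $\langle\bb^*,\sz\rangle=o_P(N^{-1/2})$. In the same way,
\begin{equation}\label{weak}
\langle x,\hat h-h^*\rangle=o_P(1)\quad\text{for each fixed }x\in(\ker\sT)^\perp.
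\end{equation}

We next show that $\sT h=0$ implies $G_m(h)=0$ almost surely for all $m$. Suppose inductively that $G_{m-1}(h)=0$. Since $\mathcal H_m$ contains the polynomials on the cube, (\ref{orth}) holds with $f=T_mh_m$ for all bounded test functions supported in $[-M,M]$. In the smooth case, the argument of Lemma \ref{lem:complete} applies with $\epsilon=1$ at every $v_0\ge0$, and it then uses only such test functions. So $T_mh_m(V,\bar L_m)=0$ almost surely.

Let $[v_1,\infty)$ be the conditional support of $V$. If $v_1\ge M$, then $Y_0>M$ almost surely and there is nothing to prove. Otherwise $T_mh_m=JB_mh_m$ vanishes on $[v_1,M]$, by continuity. Both operators are injective on that interval: $J$ by the cancellation argument of Lemma \ref{lem:abel}, and $B_m$ by its Neumann series. So $h_m=0$ there. Since $Y_0\ge V\ge v_1$, we get $G_m(h)=0$.

It follows that $\eta\in(\ker\sT)^\perp$ almost surely. Also $N^{1/2}\eta$ has mean zero and a trace class covariance that does not depend on $N$. It is therefore approximated in mean square, uniformly in $N$, by its projections on finite dimensional subspaces of $(\ker\sT)^\perp$. With (\ref{weak}) and $\hat h=O_P(1)$, this gives $\langle\eta,\hat h-h^*\rangle=o_P(N^{-1/2})$.\qed

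\section{Proofs of Theorem \ref{thm:sharp} and Proposition \ref{prop}}\label{app:sharp}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
In each case we give processes with the same observed law and different effects.

(i) Let $U$ be Bernoulli$(1/2)$ and let $S,V,W_1$ be geometric on $\{0,1,\ldots\}$, all independent. Let $P(A_0=1|U,\W)=(1+2U)/4$, and let treatment have no effect.

Build a second process as follows. Its fixed effect is $0$, so its shocks are its outcomes. Draw $(Y_{-1},Y_0,A_0)$ from the observed law. Given $(Y_{-1},Y_0)$, and independently of $A_0$, draw $Y_1(a)$ from the observed law of $Y_1$ given $(Y_{-1},Y_0,A_0=a)$. This process has the same observed law. It satisfies the relaxed assumptions, including (F2), since $P(Y_{-1}=0|Y_0)>0$.

Its effect in the treated is the mean over treated units of
\[
P(U=1\mid Y_{-1},Y_0,A_0=1)-P(U=1\mid Y_{-1},Y_0,A_0=0),
\]
computed under the first process. When $Y_{-1},Y_0\ge1$, both probabilities lie in $(0,1)$ and their odds ratio is $9$. Otherwise both are zero. So this effect is positive.

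(ii) Repeat (i), conditioning on $Y_0$ alone. Give the second process an unrecorded $Y_{-1}$ that is geometric and independent of everything else. Both processes satisfy all the assumptions.

(iii) Repeat (i) with $S=V$. Then $Y_{-1}=Y_0$, so the second process satisfies (\ref{sel}).

(iv) Let $\mu(u)=2^{-|u|}/3$ on the integers, and let $S$ and $V$ be independent Bernoulli$(1/2)$. Set
\[
\pi_0(0|u,u+v)=\frac{1+v}{8}\,\frac{\mu(u+v)}{\mu(u)}\in\Big\{\frac18,\frac12\Big\},\qquad v=0,1.
\]
Let $\Delta_1(1)=0$. For $|t|<1/4$, let $\Delta_1(0)$ given $(U,S,V)$ be Bernoulli, with mean $1/2+2t$ if $S=V=0$, mean $1/2-t$ if $S=V=1$, and mean $1/2$ otherwise. We have
\[
P(Y_0=y,V=v,S=s,A_0=0)=(1+v)\mu(y)/32.
\]
So among untreated units with $D=0$, the probability that $V=1$ is $2/3$, whatever the value of $Y_0$. Their mean increment is $\frac13(\frac12+2t)+\frac23(\frac12-t)=\frac12$. The observed law therefore does not depend on $t$. But $E[\Delta_1(0)]=1/2+t/4$, so the effect in the treated, which equals $E[\Delta_1-\Delta_1(0)]/P(A_0=1)$, does.
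\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Since $\Pi_{m,C}$ does not depend on $y$, (\ref{avg}) gives
\[
E[R_{m-1}\one\{A_m\in C\}e^{-\theta Y_0}\mid\W]=e^{-\theta V}z_{m,C},\qquad z_{m,C}=\int e^{-\theta u}\Pi_{m,C}(u,\bar L_m)\,\mu(du).
\]
Put $z_m=z_{m,\{a_m\}}>0$ and $z_{-1}=E[e^{-\theta U}]$. Then
\[
R_{m-1}e^{-\theta Y_0}\big(\one\{A_m\in C\}-z_{m,C}/z_{m-1}\big)
\]
has mean zero given $\W$. Since $z_{m,C}/z_{m-1}$ is a function of $\bar L_m$, it equals $p_m^\theta(C|\bar L_m)$. The ratio of tilted propensity scores in the proposition thus telescopes to $z_{j,C}/z_{K-1}$. Conditioning on $\W$ shows that both sides of the identity equal $E[e^{-\theta V}z_{j,C}\,b(\bar L_K)]$. Identification follows from uniqueness of Laplace transforms.
\end{proof}

\section{Proof of Theorem \ref{thm:placebo}}\label{app:placebo}

The right side implies the left because $D$ is a function of $\W$. For the converse, fix $a$ and let
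\[
G=R_{m-1}\big[\one\{A_m=a\}-P(A_m=a\mid\bar L_m,R_{m-1}=1)\big].
\]
Apply (\ref{avg}) with $C=\{a\}$ and with $C$ equal to the set of all treatment values. This shows that $E[G|\W]=f(V,\bar L_m)$ for a bounded $f$. Since $V$ is bounded, we may take $f$ to vanish for large $v$. The placebo condition says that $E[G|D,\bar L_m]=0$, so Lemma \ref{lem:complete} gives $E[G|\W]=0$. This holds for every $a$, which is the asserted independence. Each $\Delta_k(\bar a)$ is a function of $\W$, so (\ref{pt}) follows.\qed

\end{document}
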